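# Square-Root Acceleration of Relaxed Multisplitting Methods for H-Matrices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A$ be an H-matrix with $\nu$ nonzero entries, and let $\rho<1$ be the Jacobi spectral radius of its comparison matrix. The classical estimate for relaxed multisplitting methods gives no convergence factor below $\rho$. We show that a square root can be gained, without any symmetry, if the processors keep their local iterates. Scale $A$ to be row and column diagonally dominant with ratio $\theta$; this is possible for every $\theta\in(\rho,1)$. Then a stationary method with $O(\nu L)$ blocks of order at most four has convergence factor at most $\exp(-\sqrt{1-\theta^2}/(14L))$, where $L=O(\log(2/(1-\theta)))$. With cycles as blocks, the factor is exactly the Chebyshev factor $\theta/(1+\sqrt{1-\theta^2})$, at a cost per step proportional to the total length of the cycles.

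## 1. INTRODUCTION

A multisplitting method, as defined by O'Leary and White [11], solves $Ax=b$ by working with several splittings of $A$ at once and averaging the results. Frommer and Mayer [6] proved that two relaxed versions converge for $0<\omega<2/(1+\rho)$ if $A$ is an H-matrix and the splittings are compatible with its comparison matrix. Many extensions followed; see, e.g., Wang [15]. The motive in [6] was that relaxation speeds up the iteration in experiments. Yet the convergence factor obtained there, $|1-\omega|+\omega\rho$, is smallest for $\omega=1$. This leaves open whether a relaxed multisplitting method can be faster by an order of magnitude on the whole class of H-matrices.

The model for such a result is Young's theorem [16], which replaces $(1-\rho)^{-1}$ steps by $(1-\rho)^{-1/2}$. That theorem, Chebyshev semi-iteration [14], and their nonsymmetric extensions (e.g. Akian et al. [2]) need symmetry, a consistent ordering, or a restricted spectrum. For a general H-matrix the Jacobi eigenvalues may be spread around the circle of radius $\rho$, and then polynomial acceleration fails; cf. Goyal and Grand-Clément [8]. The method of Bai, Golub, and Ng [3] does gain a square root for scaled H-matrices, but each step solves two systems with the full graph of $A$.

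In this paper we obtain the square root for all H-matrices, up to logarithmic factors, with a stationary parallel method whose local systems have order at most four. The method is a relaxed multisplitting in which the local iterates are not overwritten by their average. If $A$ is row and column diagonally dominant with ratio $\theta$, and $\tau=1/(1-\theta)$, it reduces the error by a factor $\varepsilon$ in
$$O\big(\nu\sqrt\tau\,\log^2(2\tau)\,\log(\tau/\varepsilon)\big)$$
operations. Every H-matrix can be scaled to this form with $\theta$ arbitrarily close to $\rho$. Given two a priori bounds, the scaling can be computed at the same cost up to logarithmic factors.

The iteration itself is the Peaceman–Rachford method [12, 10] in a product space (cf. Spingarn [13]), and our contraction lemma is of a known type; see Giselsson [7]. Sums $A=\sum A_k$ appear already in [11]. Our contribution is to construct, for every H-matrix, a sum of cheap terms for which that lemma yields a square root.

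For real matrices there are solvers with a much weaker dependence on $\tau$. They include the randomized nearly linear time algorithms of Cohen et al. [4] and Ahmadinejad et al. [1], and the deterministic algorithm of Kyng et al. [9] for directed Laplacians. We do not improve on them for very large $\tau$. They are multilevel constructions based on graph sparsification, and their bounds on the work per nonzero entry grow with the order $n$. The bound above is deterministic, holds for complex matrices, and has no such dependence on $n$. We know of no earlier bound of this kind of order below $\nu\tau$.

The method is defined in Section 2, and Section 3 provides the tools. Section 4 contains the convergence theorems, a bound showing that our contraction estimates are nearly best possible, and an extension to complementarity problems.

## 2. RELAXED MULTISPLITTINGS WITH LOCAL ITERATES

Let $A\in\mathbb C^{n\times n}$. For splittings $A=M_k-N_k$ and nonnegative diagonal matrices $E_k$ with $\sum_k E_k=I$, the first relaxed method of [6] reads
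$$x^{m+1}=x^m+\omega\sum_{k=1}^K E_kM_k^{-1}(b-Ax^m). \tag{1}$$

For $S\subseteq\{1,\dots,n\}$ let $\mathbb C^S$ be the space of vectors vanishing outside $S$. A matrix is *supported on* $S$ if it vanishes outside $S\times S$; its inverse is then taken on $\mathbb C^S$. We write $\|y\|$ for the Euclidean norm and $\|y\|_W^2=y^HWy$.

**DEFINITION 2.1.** A *decomposition* of $A$ is a collection of triples $(S_k,A_k,G_k)$, $k=1,\dots,K$, such that

(i) the *blocks* $S_k$ cover $\{1,\dots,n\}$,

(ii) $A_k$ and $G_k$ are supported on $S_k$, and $A=\sum_k A_k$,

(iii) $G_k$ is diagonal with positive diagonal entries on $S_k$.

It has *gain* $\kappa>0$ if
$$\kappa\Big(\|y\|_{G_k}^2+\|A_ky\|_{G_k^{-1}}^2\Big)\le 2\operatorname{Re}\,y^HA_ky\qquad\text{for all }k\text{ and all }y\in\mathbb C^{S_k}. \tag{2}$$

Put $G=\sum_kG_k$ and $E_k=G^{-1}G_k$, so that $\sum_k E_k=I$. Processor $k$ stores a vector $y^{m,k}\in\mathbb C^{S_k}$. The method to be studied is
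$$x^m=\sum_{k=1}^KE_ky^{m,k}+G^{-1}\Big(b-\sum_{k=1}^KA_ky^{m,k}\Big), \tag{3a}$$
$$y^{m+1,k}=y^{m,k}+\omega\,(G_k+A_k)^{-1}G_k\,(x^m-y^{m,k}),\qquad k=1,\dots,K. \tag{3b}$$
Under (2) the matrices $G_k+A_k$ are nonsingular on $\mathbb C^{S_k}$. The systems in (3b) are independent of each other. By the *iteration matrix* of (3) we mean the linear part of the map $(y^{m,k})_k\mapsto(y^{m+1,k})_k$.

To see the connection with (1), suppose that all $y^{m,k}$ are restrictions of one vector $\bar x$. Then $x^m=\bar x+G^{-1}(b-A\bar x)$. With $M_k=G+E_k^{-1}A_k$ we obtain
$$\sum_kE_ky^{m+1,k}=\bar x+\omega\sum_kE_kM_k^{-1}(b-A\bar x).$$
Thus (3) becomes (1) if every processor replaces its iterate by the weighted average after each step. The only change we make to (1) is to omit this replacement.

## 3. NOTATION AND AUXILIARY RESULTS

Write $A=D-B$, where $D=\operatorname{diag}(d_1,\dots,d_n)$ is the diagonal part of $A$. If $D$ is nonsingular, put $J=|D|^{-1}|B|$ and let $\rho$ be the spectral radius of $J$. Absolute values and inequalities between matrices are entrywise. The matrix $A$ is an *H-matrix* if $D$ is nonsingular and $\rho<1$. It is an *M-matrix* if, in addition, $D\ge0$ and $B\ge0$.

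We denote by $\nu$ the number of nonzero entries of $A$, by $e_i$ the coordinate vectors, and by $e$ their sum. Operation counts refer to exact arithmetic, including comparisons and square roots, and all constants in $O(\cdot)$ are absolute.

**LEMMA 3.1.** *Let $A$ have a decomposition with gain $\kappa$. Then $A$ is nonsingular and $\kappa\le1$. Put*
$$q=\sqrt{\frac{1-\kappa}{1+\kappa}}\le \exp(-\kappa),\qquad q_\omega=\Big|1-\frac\omega2\Big|+\frac\omega2\,q .$$

(a) *For $\omega>0$ the iteration matrix of (3) has spectral radius at most $q_\omega$. Hence $x^m$ converges to $\hat x=A^{-1}b$ from any start if $0<\omega<4/(1+q)$.*

(b) *If the $y^{0,k}$ are the restrictions of a vector $\bar x$, then*
$$\|x^m-\hat x\|_G\le\frac3\kappa\,q_\omega^m\,\|\bar x-\hat x\|_G. \tag{4}$$

(c) *If (2) always holds with equality and $\omega=2$, the iteration matrix is similar to $q$ times a unitary matrix.*

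*Proof.* Summing (2) gives $2\operatorname{Re}x^HAx\ge\kappa\|x\|_G^2$, so $A$ is nonsingular. The Cauchy–Schwarz inequality in (2) gives $\kappa\le1$.

The restrictions of $\hat x$ form a fixed point of (3). Let $y_k$ and $x$ be the errors of $y^{m,k}$ and $x^m$, and put
$$z_k=(G_k+A_k)y_k,\qquad \tilde z_k=(G_k-A_k)y_k,\qquad \|z\|_*^2=\sum_k\|z_k\|_{G_k^{-1}}^2 .$$
Expanding the squares shows that (2) is equivalent to $\|\tilde z_k\|_{G_k^{-1}}\le q\|z_k\|_{G_k^{-1}}$. Thus $\|\tilde z\|_*\le q\|z\|_*$.

Equation (3a) says that $Gx=\sum_k\tilde z_k$. Since $2G_ky_k=z_k+\tilde z_k$, equation (3b) replaces $z_k$ by
$$\Big(1-\frac\omega2\Big)z_k+\frac\omega2\,(2G_kx-\tilde z_k).$$
Moreover,
$$\sum_k\|2G_kx-\tilde z_k\|_{G_k^{-1}}^2=\|\tilde z\|_*^2+4\operatorname{Re}\,x^H\Big(Gx-\sum_k\tilde z_k\Big)=\|\tilde z\|_*^2. \tag{5}$$
Hence a step multiplies $\|z\|_*$ by at most $q_\omega$, and by exactly $q$ in the situation of (c). This proves (a) and (c).

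For (b), note that $\|x\|_G^2=\sum_kx^H\tilde z_k\le\|x\|_G\|\tilde z\|_*$, so $\|x\|_G\le\|z\|_*$. Also (2) implies $\|A_ky\|_{G_k^{-1}}\le(2/\kappa)\|y\|_{G_k}$. Therefore $\|z\|_*\le(3/\kappa)\|\bar x-\hat x\|_G$ at the start. ∎

For $0<\theta<1$ we call $A$ *$\theta$-dominant* if all $d_i$ are positive and
$$|B|e\le\theta De,\qquad |B|^Te\le\theta De .$$
The following scaling is well known.

**LEMMA 3.2.** *Let $A$ be an H-matrix and $\rho<\theta<1$. There are vectors $u,v>0$ with*
$$Ju\le\theta u,\qquad J^Tv\le\theta v. \tag{6}$$
*If $A$ is irreducible and $n\ge2$, one may take $\theta=\rho$. Whenever (6) holds, $\operatorname{diag}(v)D^{-1}A\operatorname{diag}(u)$ is $\theta$-dominant.*

*Proof.* Take $u=(\theta I-J)^{-1}e$ and $v=(\theta I-J^T)^{-1}e$, or the Perron vectors in the irreducible case. The scaled matrix has diagonal entries $u_iv_i$. Its absolute off-diagonal row sums are $v_i(Ju)_i$, and its absolute off-diagonal column sums are $u_i(J^Tv)_i$. ∎

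Next we represent a $\theta$-dominant matrix by a flow. An *arc* $\alpha=(i,j,\sigma)$ leaves the index $i$, enters the index $j$, and carries a *phase* $\sigma$ with $|\sigma|=1$. Loops and parallel arcs are allowed. A finite family of arcs with positive weights $w_\alpha$ is *balanced* if at each index the entering and the leaving arcs have the same total weight.

**LEMMA 3.3.** *If $A$ is $\theta$-dominant, one can find in $O(\nu)$ operations a balanced family $\mathcal A_0$ of at most $4\nu$ arcs such that the weight leaving each index $i$ is $d_i$, and*
$$B=\theta\sum_{\alpha=(i,j,\sigma)\in\mathcal A_0}w_\alpha\,\sigma\,e_ie_j^T. \tag{7}$$

*Proof.* For each $b_{ij}\ne0$ take the arc $(i,j,b_{ij}/|b_{ij}|)$ with weight $|b_{ij}|/\theta$. The leaving weights and the entering weights now fall short of the $d_i$ by nonnegative amounts, and the two kinds of deficit have the same sum.

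As long as deficits remain, choose $i$ with a leaving deficit and $j$ with an entering deficit, and let $w$ be the smaller of the two. Add the arcs $(i,j,1)$ and $(i,j,-1)$, each with weight $w/2$. They cancel in (7), and one deficit disappears. This is done at most $2n$ times, so the number of arcs is at most $\nu-n+4n\le4\nu$. ∎

A *chain* is a sequence of arcs in which each arc after the first leaves the index entered by its predecessor. Repetitions are allowed. A chain may itself be regarded as an arc from its first index to its last, whose phase is the product of the phases. The next lemma lengthens all arcs of a flow without increasing their number.

**LEMMA 3.4.** *From a balanced family of $\mu$ arcs one can form, in $O(\mu+n)$ operations, at most $\mu$ weighted chains of two or three arcs each, with the following properties.*

(a) *The weight of each arc is the total weight of the chains containing it, counted with multiplicity.*

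(b) *Regarded as arcs, the chains form a balanced family, and the weight leaving any index is no larger than before.*

*Proof.* We keep a pool of weighted chains, which at first are the single arcs. If $\alpha$ enters and $\beta$ leaves the same index, we may *join* them as follows. Subtract $w=\min(w_\alpha,w_\beta)$ from both weights, add the concatenation $\alpha\beta$ with weight $w$, and delete chains of weight zero. If $\alpha=\beta$, replace $\alpha$ by $\alpha\alpha$ with half its weight. A join deletes at least one chain and creates one, and it preserves (a) and (b).

First go through the indices, and at each index join entering single arcs to leaving single arcs as long as both kinds exist. Afterwards no index is both entered and left by a single arc.

Now let $i$ be an index which is still entered by a single arc. All chains leaving $i$ are pairs. By balance, their total weight is at least that of the single arcs entering $i$. Join these single arcs to those pairs until no single arc enters $i$. The joins made in this way at other indices change neither the single arcs entering $i$ nor the pairs leaving $i$, so all such indices can be treated in turn.

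In the end only pairs and triples remain. Each of the two passes makes at most $\mu$ joins. ∎

For the rest of the paper put $\gamma=\sqrt{1-\theta^2}$, and define $h>0$ by $\cosh h=1/\theta$. Then $\gamma=\tanh h\le h$. For $s>0$ we introduce a Hermitian and a skew-Hermitian form on $\mathbb C^2$:
$$Q_s(y_0,y_1)=\frac\gamma4\Big(\tanh\frac s2\,|y_0+y_1|^2+\coth\frac s2\,|y_0-y_1|^2\Big),$$
$$Z(y_0,y_1)=\frac\theta2\,(\bar y_1y_0-\bar y_0y_1).$$
Both are unchanged if $y_0$ and $y_1$ are multiplied by the same phase. A direct calculation gives
$$(Q_h+Z)(y_0,y_1)=\tfrac12|y_0|^2+\tfrac12|y_1|^2-\theta\,\bar y_0y_1. \tag{8}$$

**LEMMA 3.5.** *Let $s_1,\dots,s_r\ge h$, $s=s_1+\dots+s_r$, and $g=\tanh(s/2)$. For $y=(y_0,\dots,y_r)\in\mathbb C^{r+1}$ put $P=\sum_{l=1}^rQ_{s_l}(y_{l-1},y_l)$. Then:*

(a) $Q_s(y_0,y_r)\le P\le2\|y\|^2$, *and* $g\ge\gamma/2$.

(b) $|y_l-y_{l'}|^2\le4gP/\gamma$ *for all* $l,l'$.

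(c) $g|y_l|^2\le3P/\gamma$ *for all* $l$.

*Proof.* Solving $f''=f$ shows that
$$Q_s(y_0,y_1)=\frac\gamma2\min\Big\{\int_0^s\big(|f'|^2+|f|^2\big):\ f(0)=y_0,\ f(s)=y_1\Big\}.$$
Place the minimizers for $s_1,\dots,s_r$ end to end. We obtain a continuous, piecewise smooth function $f$ on $[0,s]$ which takes the values $y_0,\dots,y_r$ and satisfies $\int_0^s(|f'|^2+|f|^2)=2P/\gamma$.

Consequently $Q_{s'}(y_l,y_{l'})\le P$ for $l<l'$, where $s'=s_{l+1}+\dots+s_{l'}\le s$. This gives the first inequality in (a). It also gives (b), because $\coth(s'/2)\ge1/g$.

Next, $\tanh(h/2)=\gamma/(1+\theta)\ge\gamma/2$. Hence $g\ge\gamma/2$ and
$$Q_{s_l}(y_{l-1},y_l)\le\frac\gamma2\coth\frac h2\,\big(|y_{l-1}|^2+|y_l|^2\big)\le|y_{l-1}|^2+|y_l|^2,$$
which completes (a). Finally,
$$\max|f|^2\le\frac1s\int_0^s|f|^2+2\int_0^s|f||f'|\le\Big(1+\frac1s\Big)\frac{2P}\gamma .$$
Since $g\le\min(1,s/2)$, we have $g(1+1/s)\le3/2$, and (c) follows. ∎

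## 4. CONVERGENCE RESULTS

By Lemma 3.2 it suffices to treat $\theta$-dominant matrices. We begin with a construction for which the convergence factor can be computed exactly.

The balanced family $\mathcal A_0$ is a weighted sum of simple directed cycles. To see this, follow arcs until an index repeats, subtract the smallest weight on the cycle so found from all its arcs, and continue. Let the $k$th cycle have index set $S_k$ and weight $w_k$. Let $I_k$ be the identity on $\mathbb C^{S_k}$, and let $\Pi_k$ be the sum of the matrices $\sigma e_ie_j^T$ over the arcs $(i,j,\sigma)$ of the cycle. Define
$$A_k=w_k(I_k-\theta\Pi_k),\qquad G_k=\gamma w_kI_k. \tag{9}$$

**THEOREM 4.1.** *Let $A$ be $\theta$-dominant. Then (9) is a decomposition of $A$ with gain $\gamma$, and $G=\gamma D$. The method (3) converges for $0<\omega<4/(1+q)$, where*
$$q=\frac{\theta}{1+\sqrt{1-\theta^2}} .$$
*For $\omega=2$ its iteration matrix is diagonalizable, and all eigenvalues have modulus $q$. One step costs $O(\sum_k|S_k|)$ operations.*

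*Proof.* Lemma 3.3 gives $\sum_kw_kI_k=D$ and $\theta\sum_kw_k\Pi_k=B$. The matrix $\Pi_k$ is unitary on $\mathbb C^{S_k}$, and $\gamma^2+\theta^2=1$. Hence
$$\gamma^2\|y\|^2+\|y-\theta\Pi_ky\|^2=2\|y\|^2-2\theta\operatorname{Re}\,y^H\Pi_ky .$$
Multiplied by $w_k$, this is (2) with $\kappa=\gamma$ and with equality. Now apply Lemma 3.1, noting that $\sqrt{(1-\gamma)/(1+\gamma)}=\theta/(1+\gamma)$. The local matrices are cyclic bidiagonal, so their systems are solved in linear time. ∎

For an irreducible H-matrix of order at least two we may take $\theta=\rho$. Then $q=\sqrt{\omega_b-1}$, where $\omega_b=2/(1+\sqrt{1-\rho^2})$ is Young's parameter. This is the factor which Chebyshev semi-iteration attains for a real Jacobi spectrum in $[-\rho,\rho]$, but here the spectrum is unrestricted.

The total length of the cycles is $O(\nu)$ in some important cases. An example is $A=D-\theta F$, where $F$ is the adjacency matrix of a loopless directed graph in which vertex $i$ has in-degree and out-degree $d_i\ge1$. There all arcs have weight one, so no two cycles share an arc. For general weights, however, many cycles may run along the same long path, and we only have the bound $O(n\nu)$. Our main theorem removes this difficulty.

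**THEOREM 4.2.** *Let $A$ be $\theta$-dominant, and put $L=2+\lceil\log_2(1/\gamma)\rceil$. In $O(\nu L)$ operations one can construct a decomposition of $A$ into at most $4\nu L$ blocks, each with at most four indices, such that*
$$\kappa=\frac{\gamma}{14L}\ \text{ is a gain},\qquad \frac\gamma2D\le G\le2LD .$$
*The corresponding method (3) converges for all $\omega\in(0,2]$. For $\omega=2$ its iteration matrix has spectral radius at most*
$$\exp\Big(-\frac{\sqrt{1-\theta^2}}{14L}\Big).$$
*The decomposition is real if $A$ is real.*

*Proof.* We construct the blocks, show that they add up to $A$, and then verify (2).

*Construction.* Assign the *length* $s_\alpha=h$ to every arc of $\mathcal A_0$. For $t=0,\dots,L-2$ apply Lemma 3.4 to $\mathcal A_t$. Let $\mathcal A_{t+1}$ be the resulting family of chains, regarded as arcs, where the length of a chain is the sum of the lengths of its arcs. Each $\mathcal A_t$ has at most $4\nu$ arcs, all of length at least $2^th$. In particular, the arcs of $\mathcal A_{L-1}$ have length at least $2^{L-1}\gamma\ge2$. Put $c_t=1-t/L$.

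Consider a chain formed from $\mathcal A_t$, $t\le L-2$. Let it have weight $w$, indices $i_0,\dots,i_r$, phases $\sigma_1,\dots,\sigma_r$, and lengths $s_1,\dots,s_r$. With $s$, $g$, and $P$ as in Lemma 3.5, define a real matrix $X$ of order $r+1$ by
$$y^HXy=c_tP-c_{t+1}Q_s(y_0,y_r)+\sum_{l=1}^rZ(y_{l-1},y_l)-Z(y_0,y_r),\qquad y\in\mathbb C^{r+1}. \tag{10}$$
We also treat each arc of $\mathcal A_{L-1}$ as a chain with $r=1$. For these we put
$$y^HXy=\frac1LP+Z(y_0,y_1). \tag{11}$$

Each chain of either kind gives one block $S_k=\{i_0,\dots,i_r\}$. Define $R:\mathbb C^{S_k}\to\mathbb C^{r+1}$ by $(Rx)_l=\sigma_1\cdots\sigma_l\,x_{i_l}$ for $l=0,\dots,r$, and set
$$A_k=w\,R^HXR,\qquad G_k=wg\,R^HR. \tag{12}$$
The matrix $R^HR$ is diagonal, and its $i$th diagonal entry counts the occurrences of $i$ among $i_0,\dots,i_r$.

There are at most $4\nu L$ blocks, and $r\le3$. All coefficients are rational functions of $\theta$, $\gamma$, and the numbers $\exp(-s_\alpha)$. The latter multiply along chains, starting from $\exp(-h)=\theta/(1+\gamma)$. Hence the construction takes $O(\nu L)$ operations. It is real if $A$ is real.

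*The sum of the blocks.* For $x\in\mathbb C^n$ let
$$\Phi_t(x)=\sum_{\alpha=(i,j,\sigma)\in\mathcal A_t}w_\alpha\,(c_tQ_{s_\alpha}+Z)(x_i,\sigma x_j).$$
By Lemma 3.3 and (8), $\Phi_0(x)=x^HAx$. By Lemma 3.4(a) and the invariance of the forms under a common phase, the blocks formed from $\mathcal A_t$ by (10) contribute exactly $\Phi_t(x)-\Phi_{t+1}(x)$ to $\sum_kx^HA_kx$. Since $c_{L-1}=1/L$, the blocks (11) contribute $\Phi_{L-1}(x)$. The sum telescopes, so $\sum_kx^HA_kx=x^HAx$ for all complex $x$. Therefore $\sum_kA_k=A$.

*The bounds on $G$.* Fix an index $i$ and a level $t$. Add up the weights of the blocks formed from $\mathcal A_t$, each counted as often as $i$ occurs in its chain. By Lemma 3.4(a), the result is at least the weight leaving $i$ in $\mathcal A_t$, and at most the sum of the leaving and the entering weight. It is therefore at least $d_i$ for $t=0$, and at most $2d_i$ for every $t$. Since $\gamma/2\le g\le1$, the bounds on $G$ follow. In particular, the blocks cover all indices.

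*The gain.* Write $X=X'+X''$ with $X'$ symmetric and $X''$ skew-symmetric. In both (10) and (11), Lemma 3.5(a) gives
$$\frac PL\le y^HX'y\le P\le2\|y\|^2. \tag{13}$$
Thus the eigenvalues of $X'$ lie in $[0,2]$, and
$$\|X'y\|^2\le2\,y^HX'y\le2P\le\frac{4gP}\gamma .$$

In (10) we have $-Z(y_0,y_r)=Z(y_r,y_0)$, so the skew terms run around a closed polygon. Hence
$$(X''y)_l=\frac\theta2\,(y_{l-1}-y_{l+1}),$$
with subscripts taken modulo $r+1$. There are at most four components, so Lemma 3.5(b) yields $\|X''y\|^2\le4gP/\gamma$.

In (11) the polygon is not closed, but there $g^2\ge\tanh^21>3/8$. By Lemma 3.5(c),
$$\|X''y\|^2\le\frac14\big(|y_0|^2+|y_1|^2\big)\le\frac{3P}{2\gamma g}\le\frac{4gP}\gamma .$$

In both cases, then, $\|Xy\|^2\le16gP/\gamma$. Lemma 3.5(c) also gives $g\|y\|^2\le12P/\gamma$. Together with (13) we arrive at
$$g\|y\|^2+\frac1g\|Xy\|^2\le\frac{28P}\gamma\le\frac{28L}\gamma\operatorname{Re}\,y^HXy. \tag{14}$$

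Now let $x\in\mathbb C^{S_k}$ and $y=Rx$. Then $\|x\|_{G_k}^2=wg\|y\|^2$ and $x^HA_kx=w\,y^HXy$. Since $R(R^HR)^{-1}R^H$ is an orthogonal projector, we also have $\|A_kx\|_{G_k^{-1}}^2\le(w/g)\|Xy\|^2$. Hence (14) implies (2) with $\kappa=\gamma/(14L)$. The statements on convergence follow from Lemma 3.1. ∎

Unlike the blocks in Theorem 4.1, these blocks may connect indices which are far apart in the graph of $A$. The constant $14$ has not been optimized, and the bound improves on $\theta$ only when $\theta$ is very close to one.

**COROLLARY 4.3.** *Let $A$ be $\theta$-dominant, $\tau=1/(1-\theta)$, and $0<\varepsilon\le1/2$. Start the method of Theorem 4.2, with $\omega=2$, from the restrictions of a vector $\bar x$. Then $\|x^m-\hat x\|_D\le\varepsilon\|\bar x-\hat x\|_D$ after*
$$m=O\big(\sqrt\tau\,\log(2\tau)\,\log(\tau/\varepsilon)\big)$$
*steps, each of which costs $O(\nu\log(2\tau))$ operations.*

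*Proof.* We have $\gamma^2\ge1/\tau$ and $L=O(\log(2\tau))$. By (4) and the bounds on $G$, the error is reduced at least by the factor $(3/\kappa)(4L/\gamma)^{1/2}\exp(-\kappa m)$. ∎

No choice of blocks and weights can improve the gain substantially. Part (b) of the following theorem is in the spirit of Forsythe and Straus [5].

**THEOREM 4.4.** *Let $A$ be an M-matrix, and consider any decomposition of $A$ with gain $\kappa$.*

(a) *We have $\kappa\le2\sqrt{1-\rho}$.*

(b) *If $\Sigma B\Sigma=-B$ for a diagonal matrix $\Sigma$ with diagonal entries $\pm1$, then $\kappa\le\sqrt{1-\rho^2}$.*

*Proof.* The Cauchy–Schwarz inequality, applied in each component, gives $\|Ax\|_{G^{-1}}^2\le\sum_k\|A_kx\|_{G_k^{-1}}^2$. Summing (2), we therefore get
$$\kappa\big(\|x\|_G^2+\|Ax\|_{G^{-1}}^2\big)\le2\operatorname{Re}\,x^HAx. \tag{15}$$
Let $u\ge0$, $u\ne0$, satisfy $Ju=\rho u$. Then $Au=(1-\rho)Du$.

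For (a), taking $x=e_i$ in (15) shows that $G\ge(\kappa/2)D$. Taking $x=u$ then gives $\kappa^2/2\le2(1-\rho)$.

For (b), we also have $A\Sigma u=(1+\rho)D\Sigma u$. Insert $u$ and $\Sigma u$ in (15), divide by $1-\rho$ and $1+\rho$ respectively, and add. The result is
$$\kappa\Big(\frac{\|u\|_G^2}{1-\rho^2}+\|Du\|_{G^{-1}}^2\Big)\le2u^TDu\le2\,\|u\|_G\,\|Du\|_{G^{-1}} .$$
The inequality between the arithmetic and geometric means gives (b). ∎

Positive diagonal scalings preserve $\rho$ and the M-matrix property. Hence, for every M-matrix and $\theta$ close enough to $\rho$, the gain in Theorem 4.2 is optimal up to a factor $O(L)$. For irreducible 2-cyclic M-matrices and $\theta=\rho$, the gain in Theorem 4.1 is exactly optimal. These statements concern the contraction estimate (2); they are not lower bounds for arbitrary algorithms.

So far the vectors $u$ and $v$ of Lemma 3.2 were assumed to be known. They can be computed with the method itself, by the continuation idea of Ahmadinejad et al. [1].

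**THEOREM 4.5.** *Let $A$ be an H-matrix. Suppose that numbers $\theta\in(\rho,1)$ and $\Lambda\ge e^T(\theta I-J)^{-1}e$ are known, and put $\lambda=\log(2\Lambda/(1-\theta))$. Then vectors $u,v>0$ satisfying (6), with $(1+\theta)/2$ in place of $\theta$, can be computed in $O(\nu(1-\theta)^{-1/2}\lambda^5)$ operations.*

*Proof.* Call $u,v>0$ a *$t$-pair* if $Ju\le tu$, $J^Tv\le tv$, and the quotient of any two components of $u$, or of $v$, is at most $3\Lambda$. Let $t_j=\theta+2^{j-1}(1-\theta)$ for $j\ge0$. We need a $t_0$-pair.

The Neumann series gives $(\theta I-J)^{-1}\ge I+J$, so $\Lambda\ge n+e^TJe$. Hence $(e,e)$ is a $t_j$-pair for some $j=O(\lambda)$. It suffices to pass from a $t_{j+1}$-pair $(u,v)$ to a $t_j$-pair in $O(\nu(1-\theta)^{-1/2}\lambda^4)$ operations.

Write $t_j=\theta+\Delta$, so that $t_{j+1}=\theta+2\Delta$, and let $C=(\theta+3\Delta)I-J$. The matrix $\operatorname{diag}(v)\,C\operatorname{diag}(u)$ is $\theta'$-dominant with
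$$\theta'=\frac{\theta+2\Delta}{\theta+3\Delta},\qquad 1-\theta'\ge\frac{1-\theta}8 .$$

For the analysis we use $p=(\theta I-J)^{-1}e$ and the norm $|x|_p=\max_i|x_i|/p_i$. We have $e\le p\le\Lambda e$ and $Jp\le\theta p$. In the induced matrix norm, therefore,
$$|C^{-1}|_p\le\frac1{3\Delta},\qquad |t_jI-J|_p\le2+\Delta .$$

Expressed in the unscaled variables, the norm of Corollary 4.3 is a multiple of $(\sum_i|x_i|^2v_i/u_i)^{1/2}$. Its ratio to $|x|_p$ varies by a factor of at most $3\Lambda^3$. Moreover $\Delta/(4(2+\Delta))\ge(1-\theta)/20$. Thus, for any real vector $r$, Corollary 4.3 produces in $O(\nu(1-\theta)^{-1/2}\lambda^3)$ operations a real vector $\xi$ with
$$|\xi-C^{-1}r|_p\le\frac{\Delta}{4(2+\Delta)}\,|C^{-1}r|_p\le\frac{|r|_p}{12(2+\Delta)} .$$

We use this to solve $(t_jI-J)x=e$ approximately, starting from $x=0$. If $r$ is the current residual, we add $\xi$ to $x$. The new residual is
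$$2\Delta C^{-1}r+(t_jI-J)(C^{-1}r-\xi),$$
and its norm is at most $(\tfrac23+\tfrac1{12})|r|_p=\tfrac34|r|_p$. After $O(\lambda)$ corrections we have $\tfrac12e\le(t_jI-J)x\le\tfrac32e$.

Since $I\le t_j(t_jI-J)^{-1}\le\theta(\theta I-J)^{-1}$, it follows that $\tfrac12e\le t_jx\le\tfrac32\Lambda e$. Also $Jx\le t_jx$, so $x$ can serve as the new $u$. The new $v$ is obtained in the same way from $J^T$. ∎

For example, let $A$ be diagonally dominant by rows only, with $Je\le\delta e$ and $\delta<1$. Then $\theta=(1+\delta)/2$ and $\Lambda=2n/(1-\delta)$ are admissible. The whole solution process takes $O(\nu(1-\delta)^{-1/2})$ operations, up to powers of $\log(2n/(1-\delta))$ and a factor $\log(1/\varepsilon)$. This covers the systems $(I-\delta T)x=b$ with an arbitrary stochastic matrix $T$, reversible or not.

The acceleration also survives a diagonal monotone nonlinearity. Let $\varphi(x)=(\varphi_1(x_1),\dots,\varphi_n(x_n))$, where the $\varphi_i$ are maximal monotone graphs in $\mathbb R^2$, and consider
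$$Ax+\varphi(x)\ni b. \tag{16}$$
If $A$ is a real H-matrix with positive diagonal, the scaling of Lemma 3.2 preserves the form of (16).

**COROLLARY 4.6.** *Let $A$ be real and $\theta$-dominant, and let $b$ be real. Take the decomposition of Theorem 4.1 or Theorem 4.2, and replace (3a) by the $n$ scalar problems*
$$Gx^m+\varphi(x^m)\ni b+\sum_k(G_k-A_k)y^{m,k}. \tag{17}$$
*Then (16) has a unique solution $\hat x$, and (4) holds for real $\bar x$ and $0<\omega<4/(1+q)$.*

*Proof.* By maximal monotonicity, (17) determines $x^m$ uniquely. Apply the proof of Lemma 3.1 to the difference of two runs. Now $Gx+\eta=\sum_k\tilde z_k$, where $x^T\eta\ge0$. Hence the last equality in (5) becomes "$\le$", and $\|x\|_G\le\|\tilde z\|_*$ remains true. The iteration is therefore a contraction with constant $q_\omega$ and has a unique fixed point.

By (3b), at a fixed point each $y^{m,k}$ is the restriction of $x^m$, and then (17) reduces to (16). Conversely, every solution of (16) gives a fixed point. The estimate (4) follows as before. ∎

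In particular, for the complementarity problem $x\ge0$, $Ax\ge b$, $x^T(Ax-b)=0$, one only has to replace the right-hand side of (3a) by its positive part.

Finally, we show that the overlapping block methods of [6] have no counterpart to Corollary 4.3 when the block size is bounded. Let $A=I-\theta\Pi$, where $(\Pi x)_i=x_{i+1}$ with subscripts modulo $n$, and let $b=e_n$. Then $\rho=\theta$, and
$$\hat x_{n-j}=\frac{\theta^j}{1-\theta^n},\qquad 0\le j<n .$$
Let $M_k$ agree with $A$ on the diagonal and on $S_k\times S_k$ and vanish elsewhere, where $|S_k|\le\beta<n$. Multiplication by $N_k$ moves the support of a vector by at most one position, and multiplication by $M_k^{-1}$ by at most $\beta-1$ positions. Starting (1) from $x^0=0$, we thus have $x^m_{n-j}=0$ for $m\beta\le j<n$. Hence
$$\|x^m-\hat x\|_\infty\ge\theta^{m\beta}\|\hat x\|_\infty\qquad\text{for }m\beta<n .$$
This holds for all weights and all relaxation parameters. It also holds for every linear combination of $x^0,\dots,x^m$, and so for Krylov acceleration of (1). For large $n$, these methods therefore need a number of steps at least proportional to $\tau/\beta$. The method of Theorem 4.2, with $\beta=4$, needs $\sqrt\tau$ steps up to logarithmic factors, on this matrix and on every other $\theta$-dominant matrix.

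## REFERENCES

1. A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford, Perron–Frobenius theory in nearly linear time: Positive eigenvectors, M-matrices, graph kernels, and other applications, in *Proc. SODA*, 2019; arXiv:1810.02348.
2. M. Akian, S. Gaubert, Z. Qu, and O. Saadi, Multiply accelerated value iteration for nonsymmetric affine fixed point problems and application to Markov decision processes, *SIAM J. Matrix Anal. Appl.* 43:199–232 (2022).
3. Z.-Z. Bai, G. H. Golub, and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, *SIAM J. Matrix Anal. Appl.* 24:603–626 (2003).
4. M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford, Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations, in *Proc. FOCS*, 2018; arXiv:1811.10722.
5. G. E. Forsythe and E. G. Straus, On best conditioned matrices, *Proc. Amer. Math. Soc.* 6:340–345 (1955).
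6. A. Frommer and G. Mayer, Convergence of relaxed parallel multisplitting methods, *Linear Algebra Appl.* 119:141–152 (1989).
7. P. Giselsson, Tight global linear convergence rate bounds for Douglas–Rachford splitting, *J. Fixed Point Theory Appl.* 19:2241–2270 (2017).
8. V. Goyal and J. Grand-Clément, A first-order approach to accelerated value iteration, *Oper. Res.* 71:517–535 (2023).
9. R. Kyng, S. Meierhans, and M. Probst Gutenberg, Derandomizing directed random walks in almost-linear time, in *Proc. FOCS*, 2022; arXiv:2208.10959.
10. P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, *SIAM J. Numer. Anal.* 16:964–979 (1979).
11. D. P. O'Leary and R. E. White, Multi-splittings of matrices and parallel solution of linear systems, *SIAM J. Algebraic Discrete Methods* 6:630–640 (1985).
12. D. W. Peaceman and H. H. Rachford, The numerical solution of parabolic and elliptic differential equations, *J. Soc. Indust. Appl. Math.* 3:28–41 (1955).
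13. J. E. Spingarn, Partial inverse of a monotone operator, *Appl. Math. Optim.* 10:247–265 (1983).
14. R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, N.J., 1962.
15. D. Wang, On the convergence of the parallel multisplitting AOR algorithm, *Linear Algebra Appl.* 154–156:473–486 (1991).
16. D. M. Young, Iterative methods for solving partial difference equations of elliptic type, *Trans. Amer. Math. Soc.* 76:92–111 (1954).
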